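# Compression Size and Capacity Multiply in Risk Bounds for Preferent Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi showed that the risk of a hypothesis learned by preferent compression is at most its empirical risk, plus an *excess* $\boldsymbol k_e/N$, plus $O(1/\sqrt N)$. We ask how much of the excess is needed when the hypothesis also has a short description or belongs to a class of small VC dimension. The answer depends on the *order* $r$ of the compression, the number of new examples that may have to act together to change it. Convex hulls, support vectors and greedy selection have order one. For compression size $k$ and VC dimension $d$, we prove that the worst expected distance between risk and empirical risk is, up to absolute constants,
$$
\frac1{\sqrt N}+\frac1N\min\left\{k,\ \sqrt{\kappa d\ln\frac{\mathrm eN}{\kappa}}\right\},\qquad \kappa=\min\{rk,N\}.
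$$
For bounded order, this can be polynomially smaller than both the compression bound and the VC bound. For unrestricted order it is their minimum. For description length we give an explicit, observable replacement for the excess. It is never larger than the excess, keeps the $O(1/\sqrt N)$ margin, and is asymptotically exact for every fixed $r$.

## 1 Introduction

Suppose that one of $m$ given events is selected after inspecting $N$ independent and identically distributed (i.i.d.) observations. By Hoeffding's inequality and a union bound, its probability exceeds its empirical frequency by at most
$$
\sqrt{\frac{\ln m+\ln(1/\delta)}{2N}} \tag{1}
$$
with confidence $1-\delta$. For $m=1$ this is the rate of the law of large numbers, and $\ln m$ is the cost of selection. In machine learning, the selected event is the error set of the learned hypothesis. The term $\ln m$ then becomes a measure of *capacity*, such as a description length [8] or a VC dimension [9].

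Compression schemes [3] control the same gap in another way. They require that the hypothesis can be rebuilt from part of the training set, and they place no limit on capacity. The best bounds hold under *preference*, also called stability [2, 4, 5]: deleting examples outside the compression leaves the compression unchanged.

Our starting point is the paper of Garatti and Campi [1]. They bound the risk by the empirical risk plus $\boldsymbol k_e/N+O(1/\sqrt N)$, where $\boldsymbol k_e$ counts the compressed examples on which the hypothesis makes no error. Using convex hulls, they show that this excess can be needed in full. The margin is by now well understood. Paccagnan and Tirlea [6] prove that the finite-sample bound of [2] is tight, and Calafiore [7] identifies the best common margin as a Kolmogorov–Smirnov quantile.

Convex sets, however, have infinite VC dimension. This suggests a question about the leading term: *if an algorithm both compresses and has limited capacity, can one do better than taking the smaller of the two bounds?*

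We show that the answer is governed by one integer, the order $r$ of the compression function. Without a restriction on $r$ the answer is no. For bounded $r$, size and capacity multiply: up to a logarithm, which is necessary, the gap is $\sqrt{k/N}\cdot\sqrt{d/N}+O(1/\sqrt N)$. Order one is the *non-associativity* property that serves in [2] to bound the risk from below. Our results show that it also gives polynomially better bounds from above.

Earlier bounds that combine compression with a description length, such as [10], add the two costs. Wang and Mao [11] multiply an information measure by a stability parameter of the loss, and leave open whether this helps for stable compression. The closest antecedents of the case $r=1$ come from other areas. O'Donnell and Servedio [12] show that a function computed by a subcube partition of depth $k$ has covariance at most $\sqrt k$ with the sum of the input bits. Likelihood ratios and moment identities for Poisson stopping sets appear in [13, 14]. To treat every $r$ we prove a log-convexity property of Poisson samples, extending an argument of Ginibre [15]. The lower bound for VC classes combines Talagrand's random formulas [16] with the binary search used against adaptive sampling [17, 18].

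Section 2 recalls the setting and defines the order. Section 3 states the results and discusses what they imply for the empirical risk. The main bound is proved in Section 4, and the two optimality results in the appendices.

## 2 Preferent compression schemes and their order

### 2.1 Notation

Examples lie in a standard Borel space $\mathcal Z$, and all maps are assumed measurable. Boldface marks random quantities. The training set $\boldsymbol S$ is a multiset of $N$ i.i.d. examples with law $P$. Unions of multisets add multiplicities, and $W\pm z$ denotes $W$ with one copy of $z$ added or removed.

A compression function $\mathsf c$ maps every finite multiset $U$ to a sub-multiset $\mathsf c(U)$. A *scheme* consists of $\mathsf c$ and a reconstruction function $\rho$ with values in a set $\mathcal H$. The learned hypothesis is $\boldsymbol h=\rho(\mathsf c(\boldsymbol S))$.

Given a $\{0,1\}$-valued loss $\ell$, a hypothesis $h$ is *inappropriate* on $A_h=\{z:\ell(h,z)=1\}$ and *appropriate* elsewhere. Its risk is $\mathsf R(h)=P(A_h)$. Its empirical risk $\hat{\mathsf R}(h)$ is the fraction of $\boldsymbol S$ in $A_h$. We write
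$$
\boldsymbol s=|\mathsf c(\boldsymbol S)|=\boldsymbol k_c+\boldsymbol k_e ,
$$
where $\boldsymbol k_c$ and $\boldsymbol k_e$ count the compressed examples for which $\boldsymbol h$ is inappropriate and appropriate, respectively. The complexity of [1] is $\boldsymbol k=N\hat{\mathsf R}(\boldsymbol h)+\boldsymbol k_e$.

### 2.2 Preference and the known risk bound

**Property 1 (preference).** If $\mathsf c(U)\subseteq V\subseteq U$, then $\mathsf c(V)=\mathsf c(U)$. ⋆

**Theorem 1 (Garatti and Campi [1]).** Under Property 1, for every $L\ge1$,
$$
\mathbb P\left\{\mathsf R(\boldsymbol h)\le\hat{\mathsf R}(\boldsymbol h)+\frac{\boldsymbol k_e}{N}+2\sqrt{\frac LN}\right\}\ge1-\mathrm e^{-L}.\qquad\star
$$

This is Theorem 4 of [1] with one parameter retuned. The proof there gives the margin $\max\{j/N,L/j\}$, where $j=N-\bar m$ is a free integer. We take $j=\lceil\sqrt{NL}\rceil$. If $j\ge N$, the statement is trivial.

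### 2.3 The order of a compression function

**Property 2 (order $r$).** For all multisets $U$ and $W$: if $\mathsf c(U\cup W')=\mathsf c(U)$ for every $W'\subseteq W$ with $|W'|\le r$, then $\mathsf c(U\cup W)=\mathsf c(U)$. ⋆

The property weakens as $r$ grows, and $r=\infty$ imposes nothing. For $r=1$ it is the non-associativity of [2], required here for all multisets rather than almost surely. The order can usually be read off the algorithm.

- The vertices of a convex hull have order one, since adding points inside the hull changes nothing.
- Greedy rules such as Pick-to-Learn [19] have order one. At each step they pick the top example in a ranking determined by the earlier picks, or stop. If no single new example displaces a decision, the whole run is unchanged.
- Consider a convex program that minimizes $f(x)+\sum_i\max\{0,g(x,z_i)\}$ and always has a unique solution $x^*$. Its support vectors, the examples with $g(x^*,z_i)\ge0$, have order one: a new example leaves them unchanged exactly when $g(x^*,z)<0$. If the penalties are indexed by pairs or triples of examples, as in metric learning, the same argument gives order two or three.
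- A preferent compression whose size never exceeds $k$ has order $k$. To see this, apply Property 1 with $W'=\mathsf c(U\cup W)\setminus U$.

## 3 New risk bounds

For $a,b\ge0$ and $\beta\in[0,\infty]$, define
$$
\psi(a,b,\beta)=\max\left\{x\in[0,b]:\ a\ln\frac a{a+x}+b\ln\frac b{b-x}\le\beta\right\}.
$$
A term with coefficient zero is read as zero, and $b\ln(b/0)=\infty$ for $b>0$. The expression bounded by $\beta$ equals $(a+b)\,\mathrm{kl}\big(\frac a{a+b}\big\|\frac{a+x}{a+b}\big)$, where $\mathrm{kl}$ is the binary relative entropy. The function $\psi$ is homogeneous of degree one and nondecreasing in each argument. Moreover,
$$
\psi(a,b,\infty)=b,\qquad \psi(0,b,\beta)=b\,(1-\mathrm e^{-\beta/b})\le\beta,\qquad \psi(a,b,\beta)\le\sqrt{(a+b)\beta/2}, \tag{2}
$$
where the last relation is Pinsker's inequality.

Let $\pi$ be a discrete probability on $\mathcal H$, chosen independently of the training set. We call $\ln(1/\pi(h))$ the *description length* of $h$.

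**Theorem 2.** Assume Properties 1 and 2 with $r<\infty$. Let $\boldsymbol\beta=r\ln(1/\pi(\boldsymbol h))$ if $r\boldsymbol s\le N/2$, and $\boldsymbol\beta=\infty$ otherwise. For every $\delta\in(0,1)$,
$$
\mathbb P\left\{\mathsf R(\boldsymbol h)\le\hat{\mathsf R}(\boldsymbol h)+\frac{\psi(\boldsymbol k_c,\boldsymbol k_e,\boldsymbol\beta)}{N}+12\sqrt{\frac{\ln(5/\delta)}N}\right\}\ge1-\delta.\qquad\star
$$

**Proof.** See Section 4. □

The new term never exceeds the excess of Theorem 1. It can also be compared with the relative-entropy form of Occam's razor [8], which states that, with confidence $1-\delta$,
$$
N(\mathsf R-\hat{\mathsf R})\le\psi\Big(N\hat{\mathsf R},\ N-N\hat{\mathsf R},\ \ln\frac1{\pi(\boldsymbol h)\delta}\Big).
$$
For $r=1$ and $\boldsymbol s\le N/2$, Theorem 2 applies this formula *to the compression alone*, so its leading term is at most that of either known bound. The improvement concerns the leading term. We have not optimized the margin, and for small risks the finite-sample bound of [2] can be numerically better.

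The following consequence holds for every compression size.

**Corollary 1.** Under the assumptions of Theorem 2, with probability at least $1-\delta$,
$$
\mathsf R(\boldsymbol h)\le\hat{\mathsf R}(\boldsymbol h)+\frac{\sqrt{r\boldsymbol s\ln(1/\pi(\boldsymbol h))}}N+12\sqrt{\frac{\ln(10/\delta)}N}.\qquad\star
$$

**Proof.** Apply Theorem 2 with $\delta/2$ in place of $\delta$. By (2), this covers the event $r\boldsymbol s\le N/2$. On the complement, use the weighted form of (1), with $\ln(1/\pi(\boldsymbol h))$ in place of $\ln m$ and again with $\delta/2$, and note that $1/(2N)<r\boldsymbol s/N^2$. □

The function $\psi$ and the factor $r$ are both exact.

**Theorem 3.** Fix an integer $r\ge1$, $\alpha\in[0,1)$ and $\gamma>0$. Let $k=k_N$ satisfy $k/\sqrt N\to\infty$ and $k/N\to0$. For all large $N$ there are a distribution and a preferent scheme of order $r$ with $|\mathcal H|=\lceil\mathrm e^{\gamma k/r}\rceil$ such that, in probability,
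$$
\frac{\boldsymbol k_c}k\to\alpha,\qquad\frac{\boldsymbol k_e}k\to1-\alpha,\qquad
\frac{N\big(\mathsf R(\boldsymbol h)-\hat{\mathsf R}(\boldsymbol h)\big)}{\psi(\boldsymbol k_c,\boldsymbol k_e,r\ln|\mathcal H|)}\to1.\qquad\star
$$

**Proof.** See Appendix A. □

We now measure capacity by VC dimension. Let $\Delta(N,k,d,r)$ be the supremum of $\mathbb E|\mathsf R(\boldsymbol h)-\hat{\mathsf R}(\boldsymbol h)|$ over all distributions and all preferent schemes of order $r$ for which $\mathbb E[\boldsymbol s]\le k$ and $\{A_h:h\in\mathcal H\}$ has VC dimension at most $d$. To avoid questions of measurability, $\mathcal H$ is taken countable. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 4.** For all integers $N\ge k\ge1$ and $d\ge1$, and all $r\in\{1,2,\ldots,\infty\}$,
$$
\Delta(N,k,d,r)\asymp\frac1{\sqrt N}+\frac1N\min\left\{k,\ \sqrt{\kappa d\ln\frac{\mathrm eN}\kappa}\right\},\qquad\kappa=\min\{rk,N\}.
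$$
The lower bound holds for schemes whose size never exceeds $k$. ⋆

**Proof.** See Appendix B. □

### 3.1 Consequences for the empirical risk

In [1], the empirical risk is shown to keep the rate $1/\sqrt N$ when $\mathbb E[\boldsymbol k_e]=O(\sqrt N)$, and to lose it in general for larger compressions. The results above describe when the rate survives beyond this threshold.

**Case 1: bounded order, and a hypothesis that fits its compression.** Let $\boldsymbol k_c=0$ and $r\boldsymbol s\le N/2$. By (2), the excess is replaced by at most $r\ln(1/\pi(\boldsymbol h))/N$. A description length of order $\sqrt N$ therefore preserves the rate $1/\sqrt N$. This remains true when the compression and the training errors are both constant fractions of the data. In that situation Theorem 1 gives a gap of constant order, and Occam's razor gives $N^{-1/4}$. ⋆

**Case 2: bounded order and VC dimension $d$.** The worst-case rate is $1/\sqrt N$ if and only if
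$$
\min\{k^2,\ kd\ln(\mathrm eN/k)\}=O(N).
$$
Take the convex hull of uniform points in a ball of $\mathbb R^4$. As recalled in [1], it has $k\asymp N^{3/5}$ vertices on average, and its own gap is of order $N^{-2/5}$. Yet every hypothesis computed from those vertices has gap $O(1/\sqrt N)$, provided its class has VC dimension $O(N^{2/5}/\ln N)$. At that dimension the VC bound gives about $N^{-3/10}$. ⋆

**Case 3: preference alone.** For $r=\infty$, Theorem 4 reads $\Delta\asymp1/\sqrt N+\min\{k/N,\sqrt{d/N}\}$. Taking the smaller of the two known bounds is then optimal. With the values of $k$ and $d$ in Case 2, a gap of order $N^{-2/5}$ occurs. ⋆

## 4 Proof of Theorem 2

We compare the law of the compression with its law under Poisson samples in which errors and non-errors are reweighted. A *Poisson sample* with intensity $\nu=\lambda Q$ consists of a Poisson$(\lambda)$ number of i.i.d. examples with law $Q$. Its distribution is denoted by $\Pi_\nu$.

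### 4.1 The law of the compression

We may assume that $P$ has no atoms. Otherwise, attach to each example an independent uniform mark, which $\ell$ and $\rho$ ignore. Whenever $\mathsf c$ retains $j$ copies of an example, retain the $j$ copies with the smallest marks. This preserves Property 1. It also preserves Property 2: under its hypothesis the unmarked compression is unchanged, and no new copy has a smaller mark than a retained copy, since adding that copy alone would change the marked compression.

For $V$ with $\mathsf c(V)=V$, put
$$
D_V=\{W:\mathsf c(V\cup W)=V\}.
$$
Call a family $D$ of multisets *$r$-determined* if $\emptyset\in D$, and $W\in D$ exactly when all sub-multisets of $W$ of size at most $r$ are in $D$. Such a family is closed under deletions. By Properties 1 and 2, $D_V$ is $r$-determined.

List the compression in random order. Since the examples are almost surely distinct and exchangeable, its law on lists $V$ of length $s$ with $\mathsf c(V)=V$ is
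$$
\binom Ns P^{N-s}(D_V)\,P^s(\mathrm dV). \tag{3}
$$
Given $V$, the remaining examples have law $P^{N-s}(\,\cdot\mid D_V)$. Averaging the same formula over a Poisson sample size shows that, for an atomless intensity $\nu$, the compression of a Poisson sample has law
$$
\frac1{s!}\,\Pi_\nu(D_V)\,\nu^s(\mathrm dV). \tag{4}
$$

### 4.2 Three lemmas

Let $D$ be $r$-determined, with indicator $\chi$. Define
$$
\begin{aligned}
B_W(z)&=\mathbb 1\{W\in D,\ W+z\notin D\},\\
J_W(z,z')&=\mathbb 1\{W+z\in D,\ W+z'\in D,\ W+z+z'\notin D\}.
\end{aligned}
$$
Since $D$ is closed under deletions, inspection of the cases gives $\chi(W+z)-\chi(W)=-B_W(z)$ and
$$
\chi(W+z+z')-\chi(W+z)-\chi(W+z')+\chi(W)=B_W(z)B_W(z')-J_W(z,z'). \tag{5}
$$
The order enters only through the inequality
$$
\sum_{z'\in W}J_{W-z'}(z,z')\le(r-1)B_W(z). \tag{6}
$$
To prove it, note that the left side vanishes unless $B_W(z)=1$. In that case $W+z$ contains a sub-multiset outside $D$ made of $z$ and at most $r-1$ elements of $W$. Deleting $z'$ can bring $W+z$ into $D$ only if $z'$ is one of those elements.

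For a set $A$ and $u,v>0$, put
$$
\nu_{A,u,v}=N\big(u^{1/r}\,\mathbb 1_A+v^{1/r}\,\mathbb 1_{A^c}\big)P .
$$

**Lemma 1.** The function $(u,v)\mapsto\ln\Pi_{\nu_{A,u,v}}(D)$ is convex, and nonincreasing in each variable. ⋆

**Proof.** Monotonicity holds because $D$ is closed under deletions.

Fix $(u,v)$ and write $\nu=\nu_{A,u,v}$. Along any line through $(u,v)$, the intensity has the form $w_t\nu$ with $w_t=(1+rtg)^{1/r}$, where $g$ is constant on $A$ and on $A^c$. Thus $\dot w_0=g$ and $\ddot w_0=-(r-1)g^2$. Let $F(t)=\Pi_{w_t\nu}(D)>0$.

Differentiating the Poisson probabilities of the counts in $A$ and $A^c$ gives, for bounded $f$,
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E_{w_t\nu}f(W)=\mathbb E_{w_t\nu}\int\dot w_t(z)\,[f(W+z)-f(W)]\,\nu(\mathrm dz).
$$
Applying this twice and using (5), we obtain $F'(0)=-\mathbb E_\nu\int gB_W\,\mathrm d\nu$ and
$$
F''(0)=\mathbb E_\nu\Big(\int gB_W\,\mathrm d\nu\Big)^2-\mathbb E_\nu\iint g(z)g(z')J_W(z,z')\,\mathrm d\nu^2+(r-1)\,\mathbb E_\nu\int g^2B_W\,\mathrm d\nu .
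$$
Since $J_W$ is symmetric and nonnegative, the double integral is at most $\iint g(z)^2J_W(z,z')\,\mathrm d\nu^2$. Mecke's identity [20, Theorem 4.1] states that $\mathbb E_\nu\int f(W,z')\,\nu(\mathrm dz')=\mathbb E_\nu\sum_{z'\in W}f(W-z',z')$ for $f\ge0$. Together with (6), it gives
$$
\mathbb E_\nu\int J_W(z,z')\,\nu(\mathrm dz')\le(r-1)\,\mathbb E_\nu B_W(z).
$$
So the last two terms of $F''(0)$ have a nonnegative sum. Finally, $B_W$ vanishes unless $W\in D$, and the Cauchy–Schwarz inequality bounds the first term from below by $F'(0)^2/F(0)$. Hence $(\ln F)''(0)\ge0$. □

The next lemma lets us return from Poisson samples to a fixed sample size without losing a logarithm.

**Lemma 2.** Let $\nu=\lambda Q$ with $0<\lambda\le N$. Suppose that $r\le\sqrt N/4$, and let $s\ge0$ be an integer with $rs\le N/2$. Then
$$
\Pi_\nu\big(|W|=N-s\ \big|\ W\in D\big)\le24/\sqrt N.\qquad\star
$$

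**Proof.** Let $f_m=Q^m(D)$ and, when $f_m>0$, let $\phi_m=1-f_{m+1}/f_m$. Integrate (5) with $W\sim Q^{m-1}$ and $z,z'\sim Q$. Use Cauchy–Schwarz for the first term, and exchangeability and (6) for the second. This gives
$$
f_{m+1}-2f_m+f_{m-1}\ge\frac{(f_{m-1}-f_m)^2}{f_{m-1}}-\frac{r-1}m\,(f_m-f_{m+1}).
$$
When $f_m>0$, this rearranges to
$$
\Big(1-\frac{r-1}m\Big)\phi_m\le\phi_{m-1}. \tag{7}
$$

Put $n=N-s\ge N/2$, $j=\lfloor\sqrt N/4\rfloor$ and $p_m=\Pi_\nu(|W|=m\mid W\in D)$. Then $p_{m+1}/p_m=\lambda(1-\phi_m)/(m+1)$. We may assume $N>576$ and $p_n>0$.

If $p_{n-j}\ge\cdots\ge p_n$, then $p_n\le1/(j+1)\le4/\sqrt N$. Otherwise some $m_0\in[n-j,n-1]$ satisfies $\lambda(1-\phi_{m_0})>m_0+1$, and in particular $\phi_{m_0}\le(s+j)/N$.

Iterate (7) from $m_0$ up to any $m\le n+j$. There are at most $2j$ factors, each at least $1-4r/N$, so their product is at least $1-2r/\sqrt N\ge1/2$. Hence
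$$
\phi_m\le\phi_{m_0}+\frac{4r}{\sqrt N}\cdot\frac{s+j}N\le\phi_{m_0}+\frac9{4\sqrt N}<1 .
$$
The last inequality shows inductively that $f_m$ stays positive on this range. For $n\le m<n+j$ it follows that
$$
\frac{p_{m+1}}{p_m}\ge\frac{m_0+1-\frac94\sqrt N}{m+1}\ge1-\frac6{\sqrt N}.
$$
Thus $p_{n+i}\ge p_n/2$ for all integers $0\le i\le\sqrt N/12$. These probabilities sum to at most one, which proves the claim. □

The last lemma approximates $\psi$ on the grid
$$
\mathcal G_M=\{(i/M,\,j/M):\ i,j\in\mathbb Z,\ 1\le i\le M<j\}.
$$

**Lemma 3.** Let $a,b,\beta\in[0,\infty)$ and $s=a+b$, and define
$$
T(u,v)=\frac{\beta-a\ln u-b\ln v+s(v-1)}{v-u}.
$$
For every positive integer $M$, $\ \inf_{\mathcal G_M}T\le a+\psi(a,b,\beta)+s/M$. ⋆

**Proof.** If $b=0$, take $u=1$ and let $v\to\infty$.

If $b>0$, then $\psi=\psi(a,b,\beta)<b$ and the constraint defining $\psi$ holds with equality. Put $x=a+\psi$, $y=b-\psi$, $u^*=a/x$ and $v^*=b/y$, with $u^*=1$ if $x=0$. Then $u^*\le1\le v^*$ and $\beta=a\ln u^*+b\ln v^*$. Choose $(u,v)=(i/M,j/M)\in\mathcal G_M$ with $u-u^*$ and $v-v^*$ in $[0,1/M]$. Using $\ln t\le t-1$,
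$$
\begin{aligned}
(v-u)\big(T(u,v)-x\big)&=a\ln\frac{u^*}u+x(u-u^*)+b\ln\frac{v^*}v+y(v-v^*)\\
&\le\frac{x(u-u^*)^2}u+\frac{y(v-v^*)^2}v\le\frac s{M^2u}.
\end{aligned}
$$
Since $1/u=M/i\le M+1-i\le M(v-u)$, we get $T(u,v)\le x+s/M$. □

### 4.3 Completion of the proof

Let $L=\ln(5/\delta)\ge\ln5$. We work on the intersection of five events, each failing with probability at most $\mathrm e^{-L}$.

The first is the event of Theorem 1. It gives the claim whenever $\boldsymbol\beta=\infty$. It also gives the claim if $r>\frac14\sqrt{N/L}$, because $r\boldsymbol s\le N/2$ then implies $\boldsymbol k_e\le2\sqrt{NL}$. So assume $r\le\frac14\sqrt{N/L}$, and set
$$
M=\left\lceil\frac{\sqrt{N/L}}{2r}\right\rceil\ge2,\qquad\theta=\frac1{2rM},\qquad t=1-\frac1M .
$$
Then $\theta\le1/4$ and $\frac23\sqrt{L/N}\le\theta\le\sqrt{L/N}$.

*The other four events.* Write $V$ for the compression, $s=|V|$ and $n=N-s$. For any $h\in\mathcal H$, let $a_h$ and $b_h$ count the elements of $V$ inside and outside $A_h$. Define
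$$
G_h(u,v)=\ln\frac{N^s\,\Pi_{\nu_{A_h,u,v}}(D_V)}{s!\binom NsP^n(D_V)},\qquad
\Lambda_h(u,v)=G_h(u,v)+\frac{a_h\ln u+b_h\ln v}r .
$$
For fixed $h,u,v$, the variable $\mathrm e^{\Lambda_h(u,v)}$ is the ratio of the densities (4) and (3), so its mean is at most one. It does not depend on $h$ when $u=v$. Also,
$$
\sum_{(u,v)\in\mathcal G_M}\mathrm e^{-M(v-u)}\le\sum_{m\ge1}m\,\mathrm e^{-m}<1 .
$$
Let $k_o$ count the examples outside the compression for which the learned hypothesis is inappropriate. By Markov's inequality, with a union bound for (8), each of the following fails with probability at most $\mathrm e^{-L}$:
$$
\Lambda_h(u,v)\le\ln\frac1{\pi(h)}+M(v-u)+L\quad\text{for all }h\text{ and all }(u,v)\in\mathcal G_M, \tag{8}
$$
$$
\Lambda_h(t,t)\le L, \tag{9}
$$
$$
\Lambda_h(1,1)\le L, \tag{10}
$$
$$
(1-\theta)^{k_o}\le\mathrm e^L\,\mathbb E\big[(1-\theta)^{k_o}\,\big|\,V\big]. \tag{11}
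$$

Fix a sample for which these hold and $\beta<\infty$, so that $rs\le N/2$. Take $h=\rho(V)$ and drop the subscript $h$. Thus $a=k_c$, $b=k_e$ and $N\hat{\mathsf R}(h)=a+k_o$. We bound $G(1-r\theta,1)$ from both sides.

*Upper bound.* For $(u,v)\in\mathcal G_M$, the weights
$$
\gamma_1=\frac1{2M(v-u)},\qquad\gamma_2=\frac{v-1}{2(v-u)}
$$
lie in $[0,1/2]$ and satisfy
$$
(1-r\theta,1)=\gamma_1(u,v)+\gamma_2(t,t)+(1-\gamma_1-\gamma_2)(1,1).
$$
By Lemma 1, $G$ is convex. Using (8)–(10) and $-\ln t\le1/M+1/M^2$,
$$
\begin{aligned}
G(1-r\theta,1)&\le L+\frac12+\frac{\gamma_1}r\,(\beta-a\ln u-b\ln v)+\frac{\gamma_2s}r\Big(\frac1M+\frac1{M^2}\Big)\\
&\le L+\frac12+\theta\Big(T(u,v)+\frac sM\Big).
\end{aligned}
$$
Now $s/M=2rs\theta\le N\theta$, so Lemma 3 yields
$$
G(1-r\theta,1)\le L+\tfrac12+\theta\big(a+\psi(a,b,\beta)\big)+2N\theta^2. \tag{12}
$$

*Lower bound.* Let $\nu'=\nu_{A_h,(1-\theta)^r,1}$, whose total mass is $N(1-\theta\mathsf R(h))$. By the conditional law stated after (3),
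$$
\Pi_{\nu'}\big(W\in D_V,\ |W|=n\big)=\mathrm e^{-N+N\theta\mathsf R(h)}\,\frac{N^n}{n!}\,P^n(D_V)\,\mathbb E\big[(1-\theta)^{k_o}\,\big|\,V\big].
$$
By Lemma 2, $\Pi_{\nu'}(D_V)$ is at least $\sqrt N/24$ times this quantity. Since $1-r\theta\le(1-\theta)^r$ and $G$ is nonincreasing,
$$
\mathrm e^{G(1-r\theta,1)}\ge\frac{\sqrt N}{24}\cdot\frac{\mathrm e^{-N}N^N}{N!}\cdot\mathrm e^{N\theta\mathsf R(h)}\,\mathbb E\big[(1-\theta)^{k_o}\,\big|\,V\big].
$$
We have $N!\le\mathrm e\sqrt N(N/\mathrm e)^N$, $\ln(24\mathrm e)<9/2$ and $\ln(1-\theta)\ge-\theta-\theta^2$. With (11), these give
$$
G(1-r\theta,1)\ge\theta\big(N\mathsf R(h)-k_o\big)-N\theta^2-L-\tfrac92. \tag{13}
$$

Combining (12) and (13), and using $2L+5\le6L$, we conclude that
$$
N\big(\mathsf R(h)-\hat{\mathsf R}(h)\big)-\psi(a,b,\beta)\le3N\theta+\frac{2L+5}\theta\le12\sqrt{NL}.\qquad\square
$$

**Remark 1 (On the form of Theorem 2).** The following informal picture explains the formula. For $r=1$, the family $D_V$ consists of the multisets that avoid one region, namely the set of examples that would change the compression. Outside this region, the uncompressed examples act as a test set. Inside it, the compression acts as a sample of size $s$. Theorem 1 uses that sample only to estimate the mass of the region, and counts the whole region as error. Theorem 2 also uses it to estimate the error rate within the region, at the usual Occam cost. For larger $r$, up to $r$ compressed examples can repeat the same information, so the effective sample size falls to $s/r$. Appendix A builds exactly this situation. ⋆

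## References

[1] S. Garatti and M.C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

[2] M.C. Campi and S. Garatti. Compression, generalization and learning. *J. Mach. Learn. Res.*, 24(339), 2023.

[3] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[4] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[5] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.

[6] D. Paccagnan and M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

[7] G.C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[8] J. Langford. Tutorial on practical prediction theory for classification. *J. Mach. Learn. Res.*, 6, 2005.

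[9] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

[10] F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *J. Mach. Learn. Res.*, 8, 2007.

[11] Z. Wang and Y. Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. arXiv:2310.20102, 2023.

[12] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37, 2007.

[13] S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Adv. Appl. Probab.*, 31, 1999.

[14] G. Last and I. Molchanov. Poisson hulls. *Bernoulli*, 31, 2025.

[15] J. Ginibre. Rigorous lower bound on the compressibility of a classical system. *Phys. Lett. A*, 24, 1967.

[16] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

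[17] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

[18] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[19] D. Paccagnan, M.C. Campi and S. Garatti. The Pick-to-Learn algorithm: empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*, 2023.

[20] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

[22] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42, 2014.

## A The term $\psi/N$ is necessary: proof of Theorem 3

*The compression.* Let $K=(r-1)!\,N$ and $\lambda=(k/N)^{1/r}$, so that $\lambda\to0$. Take $\mathcal Z=\{0,1,\ldots,K\}$. Each *cell* $j\ge1$ has probability $\lambda/N$, and the point $0$ has the remaining mass. Call a cell *heavy* in a multiset if it occurs at least $r$ times. Let $\mathsf c$ retain all copies of all heavy cells.

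Property 1 is immediate. If adding $W$ changes the compression of $U$, then some cell occurs in $W$ and is heavy in $U\cup W$. At most $r$ of its copies in $W$ already cause a change, so $\mathsf c$ has order $r$.

Let $n_j$ be the multiplicity of cell $j$ in $\boldsymbol S$, and let $H$ be the number of heavy cells. Since $n_j$ is Binomial$(N,\lambda/N)$, we have $\mathbb EH\sim K\lambda^r/r!=k/r$ and $\mathbb E\boldsymbol s\sim k$. Replacing one example changes $H$ and $\boldsymbol s$ by at most $r$. By the Efron–Stein inequality, both variances are $O(N)=o(k^2)$. Thus $rH/k\to1$ and $\boldsymbol s/k\to1$ in probability.

*The hypotheses.* Put $q=\alpha+\psi(\alpha,1-\alpha,\gamma)$, so that $\alpha<q<1$ and $\mathrm{kl}(\alpha\|q)=\gamma$. Draw $\lceil\mathrm e^{\gamma k/r}\rceil$ error sets $A_h$ independently, including each cell independently with probability $q$. The reconstruction returns the first hypothesis whose error set contains the fewest heavy cells, say $Y$ of them.

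Given $H$, the variable $Y$ is a minimum of independent Binomial$(H,q)$ variables. For fixed $x\in[0,q)$, each is at most $xH$ with probability $\exp(-H(\mathrm{kl}(x\|q)+o(1)))$. Since $\mathrm{kl}(x\|q)$ is strictly decreasing on $[0,q)$, it follows that $Y/H\to\alpha$ in probability. The inequalities $rY\le\boldsymbol k_c\le rY+\boldsymbol s-rH$ now give the first two limits of the theorem.

*The gap.* We have
$$
N\big(\mathsf R(\boldsymbol h)-\hat{\mathsf R}(\boldsymbol h)\big)=\sum_{j\in A_{\boldsymbol h}}(\lambda-n_j).
$$
The heavy cells contribute $\lambda Y-\boldsymbol k_c=-\alpha k+o_{\mathbb P}(k)$. Given the sample, the other cells belong to $A_{\boldsymbol h}$ independently with probability $q$, because the reconstruction did not inspect them. Their contribution has conditional mean
$$
q\Big(\sum_{j=1}^K(\lambda-n_j)+\boldsymbol s-\lambda H\Big)=qk+o_{\mathbb P}(k),
$$
since the sum over all cells is $O_{\mathbb P}(\sqrt N)$. Its conditional variance is at most $\sum_j(\lambda-n_j)^2$, which has mean at most $K\lambda\le N$.

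Therefore $N(\mathsf R-\hat{\mathsf R})/k\to q-\alpha=\psi(\alpha,1-\alpha,\gamma)>0$. Homogeneity and continuity of $\psi$ give the third limit. These limits hold in probability jointly over the error sets and the sample. By Fubini's theorem, they also hold for a deterministic choice of the error sets for each $N$. □

## B Proof of Theorem 4

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Put $\zeta=d\ln(\mathrm eN/\kappa)$.

### B.1 Upper bound

We use two published results.

1. Let a family of sets have VC dimension at most $d$, and let $Q$ be any probability. For $0<\varepsilon\le1$, every subfamily that is $\varepsilon$-separated in the distance $Q(A\triangle A')$ has at most $\mathrm e(d+1)(2\mathrm e/\varepsilon)^d$ members [21].
2. Let $\mathcal F$ be a countable class with $|f|\le1$ and $\int f^2\,\mathrm dP\le\sigma^2\le1$ for all $f\in\mathcal F$. Suppose that, for all $Q$ and $0<\varepsilon\le1$, its $\varepsilon$-covering number in $L^2(Q)$ is at most $(K/\varepsilon)^p$, where $K\ge\mathrm e$ and $p\ge1$. Then [22, Corollary 5.1]
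$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{z\in\boldsymbol S}f(z)-N\!\int f\,\mathrm dP\Big|\le C\Big(\sqrt{N\sigma^2p\ln(K/\sigma)}+p\ln(K/\sigma)\Big).
$$

Apply Theorem 1 to the losses $\ell$ and $1-\ell$ and integrate the tails. This gives $\Delta\le k/N+C/\sqrt N$. If $\zeta>\kappa$ we are done, because then $\sqrt{\kappa\zeta}>k$. So assume $\zeta\le\kappa$.

Let $\sigma^2=\kappa/N$. By result 1, there is $\mathcal H'\subseteq\mathcal H$ with $\ln|\mathcal H'|\le C\zeta$ such that each $h$ has a representative $h'\in\mathcal H'$ with $P(A_h\triangle A_{h'})\le\sigma^2$. The representative $\boldsymbol h'$ of $\boldsymbol h$ is again a function of the compression.

If $rk\le N$, apply Corollary 1 to $\boldsymbol h'$ with the uniform $\pi$ on $\mathcal H'$, for both $\ell$ and $1-\ell$. Integrating the tails and using Jensen's inequality,
$$
\mathbb E|\mathsf R(\boldsymbol h')-\hat{\mathsf R}(\boldsymbol h')|\le\frac{C\sqrt{\kappa\zeta}}N+\frac C{\sqrt N}.
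$$
If $rk>N$, then $\sigma=1$. In this case $\mathcal H'$ can be a singleton, and the same bound is immediate.

By result 1, the functions $\mathbb 1_{A_h}-\mathbb 1_{A_{h'}}$ have $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{4d}$. By result 2, passing from $\boldsymbol h'$ to $\boldsymbol h$ costs at most $C(\sqrt{\kappa\zeta}+\zeta)/N\le C\sqrt{\kappa\zeta}/N$ in expectation. This proves the upper bound.

### B.2 Lower bound

A fixed hypothesis of risk $1/2$ with the empty compression gives $\Delta\ge c/\sqrt N$. It remains to show that $N\Delta\ge c\min\{k,\sqrt{\kappa\zeta}\}$ for $N\ge8$.

*Construction.* Take positive integers $d',l,g,r'$ with
$$
8d'(2^l-1)\,g\,r'^2\le N. \tag{14}
$$
Form $d'$ complete binary trees with $l$ levels. Each node holds $g$ disjoint *pools*, each of $I$ instances. An example is a pair $(x,y)$, where the label $y$ is a fair sign independent of $x$. The instance $x$ falls in each pool with probability $8r'^2/N$ and is uniform there. One extra instance carries the remaining mass. The loss is misclassification.

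For each pool, rank uniformly at random all sets of $r'$ examples that have distinct instances in the pool and a common label. The rankings are independent. Given a multiset $U$, a pool *selects* its highest-ranked set contained in $U$ and *votes* for the label of that set. If there is no such set, it selects nothing and votes $0$.

In each tree, walk down from the root. At a visited node, put the selections of its pools into the compression, and *mark* the node if the sum of their votes is positive. Move right from a marked node and left otherwise. The hypothesis predicts $+1$ on the instances of marked nodes and $-1$ elsewhere.

*Properties.* The size is at most $d'lgr'$. Deleting uncompressed examples changes no selection along the walks. Hence the compression is preferent and determines the hypothesis.

Suppose that adding $W$ changes the compression of $U$. Then some pool visited under $U$ changes its selection. Its new selection needs at most $r'$ examples from $W$. Adding only those examples produces the same change and affects no other pool, so this pool is still visited. The order is therefore $r'$.

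No two instances in one tree are shattered. Instances in the same node receive the same prediction. Two nodes, neither an ancestor of the other, are never both marked. If one is an ancestor of the other, marking the descendant determines whether the ancestor is marked. So the classifiers, and hence their error sets, have VC dimension at most $d'$.

*Expected gap.* Every hypothesis has risk $1/2$. Thus $N(\mathsf R-\hat{\mathsf R})$ is the sum of the labels in marked nodes, minus half the sum of all labels. The second term has mean zero.

Given the examples and rankings at the earlier levels of a tree, the contents of all nodes at the next level have the same conditional law. The content of a visited node is therefore distributed as that of a fixed node. Let $\xi_i$, $Y_i$ and $n_i$ be the vote, the label sum and the number of examples in pool $i$ of a fixed node. Averaging also over the rankings,
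$$
N\,\mathbb E[\mathsf R-\hat{\mathsf R}]=d'l\sum_{i=1}^g\mathbb E\Big[Y_i\,\mathbb 1\Big\{\sum_j\xi_j>0\Big\}\Big].
$$
Given $n=(n_1,\ldots,n_g)$, the pairs $(\xi_i,Y_i)$ are independent and symmetric under a change of sign. Hence
$$
\mathbb E\Big[Y_i\,\mathbb 1\Big\{\sum_j\xi_j>0\Big\}\,\Big|\,n\Big]=\frac12\,\mathbb E[\xi_iY_i\mid n]\ \mathbb P\Big\{\sum_{j\ne i}\xi_j\in\{0,1\}\,\Big|\,n\Big\}.
$$
The last probability is at least $1/(2\sqrt g)$, because the sum is a mixture of sums of at most $g-1$ fair signs.

Now let $I\to\infty$, so that repeated instances in a pool have vanishing probability. Suppose that a pool holds $n_+$ positive and $n_-$ negative examples, with distinct instances. Then
$$
\mathbb E[\xi_iY_i\mid n_+,n_-]=(n_+-n_-)\,\frac{\binom{n_+}{r'}-\binom{n_-}{r'}}{\binom{n_+}{r'}+\binom{n_-}{r'}}\ge0,
$$
where $0/0$ is read as $0$. If $n_i\le12r'^2$ and $n_+-n_-\ge r'$, then
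$$
\binom{n_-}{r'}\Big/\binom{n_+}{r'}\le(n_-/n_+)^{r'}\le\mathrm e^{-1/12},
$$
so the conditional mean is at least $r'\tanh(1/24)$. The same holds with the signs exchanged.

By Chebyshev's inequality, $4r'^2\le n_i\le12r'^2$ with probability at least $1/2$. Given such an $n_i$, the Paley–Zygmund inequality gives $Y_i^2\ge n_i/4\ge r'^2$ with probability at least $3/16$. Consequently, for large $I$ and some fixed rankings,
$$
N\,\mathbb E[\mathsf R-\hat{\mathsf R}]\ge c\,d'l\,r'\sqrt g . \tag{15}
$$

*Choice of parameters.* Put
$$
k'=\min\{k,\lfloor N/8\rfloor\},\qquad r_0=\min\Big\{r,\Big\lfloor\frac N{8k'}\Big\rfloor\Big\},\qquad l_0=1+\Big\lfloor\log_2\frac N{8r_0k'}\Big\rfloor .
$$
Then $k'\ge k/16$, $\ \kappa/16\le r_0k'\le\kappa$ and $l_0\ge c\ln(\mathrm eN/\kappa)$. Since $2^l-1\le l\,2^{l-1}$, condition (14) holds whenever
$$
d'\le d,\qquad l\le l_0,\qquad r'\le r_0,\qquad d'lgr'\le k'.
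$$
Every such choice gives a scheme allowed in the definition of $\Delta$.

If $dl_0r_0\le k'$, take $(d',l,r')=(d,l_0,r_0)$ and $g=\lfloor k'/(dl_0r_0)\rfloor$. The right side of (15) is then at least $c\sqrt{dl_0r_0k'}\ge c\sqrt{\kappa\zeta}$.

Otherwise take $g=1$. Starting from $(d,l_0,r_0)$, repeatedly lower by one a coordinate larger than one, until the product is at most $k'$. Each step divides the product by at most two, so at the end $d'lr'\ge k'/2$. The right side of (15) is then at least $ck$. □
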